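\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\escort}{escort}
\DeclareMathOperator{\dom}{dom}
\newcommand{\normat}[2]{\left\Vert#2\right\Vert_{#1}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title*{A short proof of the variational formula for deformed exponential models with linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variational formula for deformed exponential models}
\institute{}
\maketitle
\smartqed

\abstract{We consider the non-parametric deformed exponential models with linear growth of L.~Montrucchio and G.~Pistone. We give a short proof of the convex duality between the normalization operator and the deformed divergence. It uses neither the differentiability of the operator nor any theorem of duality theory, and it covers all pairs of positive densities, the divergence being possibly infinite. It also gives the exact domain of the conjugate, which contains all escort densities if, and only if, the deformed logarithm of the reference density is integrable. Gateaux differentiability on $L^1$ and continuous Fr\'echet differentiability on $L^\alpha$, $\alpha>1$, follow without the implicit function theorem.}

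\section{Introduction}\label{sec:introduction}

This paper is concerned with a convex duality on the set $\mathcal P$ of strictly positive probability densities of a probability space $(\mathbb X,\mathcal X,\mu)$. The set of all probability densities is denoted by $\overline{\mathcal P}$. Given $p\in\mathcal P$, each $u\in L^1(\mu)$ defines a density $q(u)=\exp_A(u-K_p(u)+\log_Ap)$, where $K_p(u)$ is a normalizing constant and $\exp_A$ is a deformed exponential, in the sense of J.~Naudts \cite{naudts:2011}, with linear growth at $+\infty$. Linear growth was first exploited by N.J.~Newton \cite{newton:2012}, while the use of a general reference density goes back to R.F.~Vigelis and C.C.~Cavalcante \cite{vigelis|cavalcante:2013}.

This class of models is due to L.~Montrucchio and G.~Pistone \cite{MP:2017,MP}. The main result of \cite{MP} is a variational formula of Donsker-Varadhan type, Prop.~7 there. It says that the convex conjugate of $K_p$, evaluated at the escort of $q$, is the deformed divergence $D_A(q\Vert p)$, and that $K_p$ is recovered from the divergence by a maximization. It rests on the regularity of $K_p$, established in \cite[Props.~4, 5]{MP}. We prove here both the formula and the regularity.

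The argument in \cite{MP} starts from the convexity of $K_p$ and computes its derivative by the implicit function theorem. It then inverts the escort mapping, finds the conjugate at a critical point, and concludes by Fenchel-Moreau duality. Fr\'echet differentiability needs, in addition, estimates on a superposition operator and the implicit function theorem in Banach spaces.

We go in the opposite direction. Once $K_p$ is known to exist, the definitions give
\begin{equation*}
D_A(q\Vert p)=\int u\,\escort(q)\ d\mu-K_p(u)+D_A(q\Vert q(u))\ ,
\end{equation*}
and the variational formula amounts to the fact that the last term is non-negative and vanishes at $q=q(u)$. This settles every $q$ with $\log_Aq-\log_Ap\in L^1(\mu)$, which is the case reached by the proof in \cite{MP}. For the other densities there is no critical point, and a truncation completes the proof. The convexity of $K_p$, the injectivity of the escort mapping on $\mathcal P$, and the differentiability of $K_p$ are then consequences. The last one requires a single estimate, namely that $u\mapsto q(u)$ is Lipschitz in $L^1(\mu)$.

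The ingredients have precedents. For the Kullback-Leibler divergence, both the identity and the truncation are classical, cf.\ P.~Dupuis and R.S.~Ellis \cite[\S1.4]{dupuis|ellis:1997}. M.~Dymetman \cite{dymetman:2026} has recently organized the theory of ordinary exponential families around that identity, with differentiability as a separate input. The link between the deformed divergence and the normalizing function appears in \cite{vigelis|cavalcante:2013} and, for parametric families, in S.~Amari, A.~Ohara and H.~Matsuzoe \cite{amari|ohara|matsuzoe:2012}. J.~Naudts \cite[Prop.~3.9]{naudts:2018} differentiates the normalizing function of N.J.~Newton's deformation along a line by means of two opposite subgradient inequalities, and we use the same device on the whole space. Our Lipschitz estimate adapts an argument of M.G.~Crandall and L.~Tartar \cite{crandall|tartar:1980} on mappings that preserve order and mass. Finally, $u\mapsto K_1(-u)$ is a shortfall risk in the sense of H.~F\"ollmer and A.~Schied. The dual representation of such functionals on bounded variables \cite[Th.~4.115]{follmer|schied:2011}, see also \cite[\S5]{arduca|kochmedina|munari}, expresses the conjugate as an infimum over a scalar multiplier. None of these results is assumed below.

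Two assertions of \cite{MP} do not hold in the generality stated there, and we prove them in a corrected form. The inclusion $\escort(\mathcal P)\subseteq\dom K_p^*$ is true if, and only if, $\log_Ap\in L^1(\mu)$. The functional $K_p$ is globally Lipschitz for the uniform norm but, in general, only locally Lipschitz for the norm of $L^1(\mu)$. Counter-examples are given in Remarks~\ref{rem:domain} and~\ref{rem:lipschitz}.

The deformed exponential is recalled in Sec.~\ref{sec:deformed} and $K_p$ is constructed in Sec.~\ref{sec:family}. The variational formula is Prop.~\ref{prop:main} of Sec.~\ref{sec:divergence}. In Sec.~\ref{sec:gradient} we deduce from it the regularity of $K_p$.

\section{Deformed exponential}\label{sec:deformed}

Our assumptions are those of \cite{MP}. Throughout the paper, $A$ is a continuously differentiable increasing bijection from $]0,+\infty[$ to a bounded interval $]0,a[$, and $L=\normat\infty{A'}$ is finite. Put
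\begin{equation*}
\log_Ax=\int_1^x\frac{d\xi}{A(\xi)}\ ,\quad x>0\ .
\end{equation*}
Since $A(\xi)\le\min(a,L\xi)$, this is an increasing bijection onto $\reals$. Its inverse $\exp_A$ has derivative $A\circ\exp_A$, which is increasing with values in $]0,a[$. Hence $\exp_A$ is strictly increasing, convex, and
\begin{equation}\label{eq:lip}
(\exp_As-\exp_At)^+\le a\,(s-t)^+\ ,\quad s,t\in\reals\ .
\end{equation}
The function $\log_A$ is strictly concave, so it lies below its tangent at any $y>0$:
\begin{equation}\label{eq:tangent}
A(y)(\log_Ay-\log_Ax)\ge y-x\ ,\quad\text{with equality only if $x=y$.}
\end{equation}
The case $y=1$ gives
\begin{equation}\label{eq:linear}
\log_Ax\le x/A(1)\ .
\end{equation}

Relations between random variables are meant $\mu$-a.s., and $\normat\alpha\cdot$ is the norm of $L^\alpha(\mu)$.

\section{Deformed exponential family}\label{sec:family}

From now on, $p\in\mathcal P$ is arbitrary. The normalization is obtained by the usual intermediate value argument, cf.\ \cite{newton:2012,MP:2017}.

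\begin{proposition}\label{prop:K}
For each $u\in L^1(\mu)$, exactly one real number $K_p(u)$ makes
\begin{equation*}
q(u)=\exp_A(u-K_p(u)+\log_Ap)
\end{equation*}
a probability density. For all $k\in\reals$,
\begin{equation}\label{eq:level}
K_p(u)\le k\iff\int\exp_A(u-k+\log_Ap)\ d\mu\le1\ .
\end{equation}
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:lip}, the integrand is at most $p+a(u-k)^+$ and the integral is a finite Lipschitz function of $k$. It is strictly decreasing. It tends to $0$ as $k\to+\infty$ by dominated convergence, and to $+\infty$ as $k\to-\infty$ by monotone convergence. So it crosses the level 1 exactly once. \qed
\end{proof}

By uniqueness, $K_p(c)=c$ for each constant $c$, and for $q\in\mathcal P$ and $u\in L^1(\mu)$ we have
\begin{equation}\label{eq:fiber}
q=q(u)\iff u-(\log_Aq-\log_Ap)\text{ is constant.}
\end{equation}

\section{Deformed divergence}\label{sec:divergence}

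The \emph{escort density} of $q\in\mathcal P$ and the \emph{$A$-divergence} are
\begin{equation*}
\widetilde q=\escort(q)=\frac{A(q)}{\int A(q)\ d\mu}\ ,\qquad
D_A(q\Vert p)=\int(\log_Aq-\log_Ap)\,\widetilde q\ d\mu\ .
\end{equation*}
Notice that $\widetilde q$ is bounded. The first item below is Gibbs' inequality, with the proof of \cite[Prop.~6]{MP}.

\begin{proposition}\label{prop:gibbs}
Let $p,q\in\mathcal P$.
\begin{enumerate}
\item $D_A(q\Vert p)$ is well defined in $[0,+\infty]$, and it is zero if, and only if, $q=p$.
\item For each $u\in L^1(\mu)$,
\begin{equation}\label{eq:identity}
D_A(q\Vert p)=\int u\widetilde q\ d\mu-K_p(u)+D_A(q\Vert q(u))\ .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By Eq.~\eqref{eq:tangent}, $A(q)(\log_Aq-\log_Ap)\ge q-p$, strictly where $q\ne p$. The right-hand side is integrable with integral zero.
\item Multiply $\log_Aq-\log_Ap=(u-K_p(u))+(\log_Aq-\log_Aq(u))$ by $\widetilde q$ and integrate. The first term on the right is integrable because $\widetilde q$ is bounded. \qed
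\end{enumerate}
\end{proof}

\subsection{Variational formula}

The convex conjugate of $K_p$ is
\begin{equation}\label{eq:conjugate}
K_p^*(w)=\sup_{u\in L^1(\mu)}\left(\int uw\ d\mu-K_p(u)\right)\ ,\quad w\in L^\infty(\mu)\ ,
\end{equation}
and $\dom K_p^*$ is the set where it is finite. The following is the main result.

\begin{proposition}\label{prop:main}
Let $A$ be as in Sec.~\ref{sec:deformed} and let $p\in\mathcal P$.
\begin{enumerate}
\item\label{item:max} For each $u\in L^1(\mu)$,
\begin{equation}\label{eq:max}
K_p(u)=\max_{q\in\mathcal P}\left(\int u\widetilde q\ d\mu-D_A(q\Vert p)\right)\ ,
\end{equation}
and $q(u)$ is the only maximizer. Hence $K_p$ is convex and monotone, and $K_p(u+c)=K_p(u)+c$ for $c\in\reals$.
\item\label{item:conj} For each $q\in\mathcal P$,
\begin{equation*}
K_p^*(\widetilde q)=D_A(q\Vert p)\in[0,+\infty]\ .
\end{equation*}
The supremum that defines $K_p^*(\widetilde q)$ is attained at $u\in L^1(\mu)$ if, and only if, $u$ differs from $\log_Aq-\log_Ap$ by a constant.
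\item\label{item:inv} The escort mapping is injective on $\mathcal P$. If $\eta\mapsto\hat\eta$ is its inverse, then
\begin{equation*}
K_p(u)=\max_{\eta\in\escort(\mathcal P)}\left(\int u\eta\ d\mu-D_A(\hat\eta\Vert p)\right)\ ,\quad u\in L^1(\mu)\ .
\end{equation*}
\item\label{item:dom} We have $K_p^*\ge0$ and
\begin{equation*}
\dom K_p^*=\left\{w\in\overline{\mathcal P}\cap L^\infty(\mu)\ \middle|\ w\log_Ap\in L^1(\mu)\right\}\ .
\end{equation*}
In particular, $\escort(\mathcal P)\subseteq\dom K_p^*$ if, and only if, $\log_Ap\in L^1(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By Eq.~\eqref{eq:identity}, the quantity to be maximized equals $K_p(u)-D_A(q\Vert q(u))$, and Gibbs' inequality applies. The last three properties hold for each of the affine functions of $u$ in Eq.~\eqref{eq:max}, hence for their maximum.

\item By Eq.~\eqref{eq:identity} again, $\int u\widetilde q\ d\mu-K_p(u)\le D_A(q\Vert p)$, with equality if, and only if, $q=q(u)$. In view of Eq.~\eqref{eq:fiber}, it remains to show $K_p^*(\widetilde q)\ge D_A(q\Vert p)$. Put $g=\log_Aq-\log_Ap$. If $g$ is integrable, $u=g$ does it. In general, we show that
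\begin{equation}\label{eq:lower}
K_p^*(w)\ge\int gw\ d\mu\quad\text{if $w\in\overline{\mathcal P}\cap L^\infty(\mu)$ and $g^-w\in L^1(\mu)$,}
\end{equation}
which applies to $w=\widetilde q$ by Prop.~\ref{prop:gibbs}.

Let $u_n=\max(-n,\min(g,n))$ and $\varepsilon>0$. As $u_n$ lies between $0$ and $g$, we have $\exp_A(u_n+\log_Ap)\le\max(p,q)$. By dominated convergence,
\begin{equation*}
\int\exp_A(u_n-\varepsilon+\log_Ap)\ d\mu\ \to\ \int\exp_A(\log_Aq-\varepsilon)\ d\mu<1\ .
\end{equation*}
For large $n$, Eq.~\eqref{eq:level} gives $K_p(u_n)\le\varepsilon$, hence $K_p^*(w)\ge\int u_nw\ d\mu-\varepsilon$. By monotone convergence of the positive and negative parts, $\int u_nw\ d\mu\to\int gw\ d\mu$. This proves Eq.~\eqref{eq:lower}.

\item If $q,r\in\mathcal P$ have the same escort, Item~\ref{item:conj} with reference density $r$ gives $D_A(q\Vert r)=K_r^*(\widetilde r)=D_A(r\Vert r)=0$, so $q=r$. The formula is then Eq.~\eqref{eq:max}.

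\item The choice $u=0$ in Eq.~\eqref{eq:conjugate} gives $K_p^*\ge0$. As in \cite{MP}, take next $u=\pm n$ and $u=-n\chi_{\{w<0\}}$, for which $K_p(u)=\pm n$ and $K_p(u)\le0$, respectively. For all $n\ge1$,
\begin{equation*}
K_p^*(w)\ge n\left|\int w\ d\mu-1\right|\quad\text{and}\quad K_p^*(w)\ge n\int w^-\ d\mu\ ,
\end{equation*}
so the domain consists of bounded densities. For any bounded density $w$, the function $w(\log_Ap)^+$ is integrable by Eq.~\eqref{eq:linear}, and
\begin{equation*}
-\int w\log_Ap\ d\mu\ \le\ K_p^*(w)\ \le\ \frac{\normat\infty w}{A(1)}-\int w\log_Ap\ d\mu\ .
\end{equation*}
The left inequality is Eq.~\eqref{eq:lower} for $q=1$. The right one comes from integrating $u-K_p(u)=\log_Aq(u)-\log_Ap\le q(u)/A(1)-\log_Ap$ against $w$. This identifies the domain. The last assertion follows because escort densities are bounded and $\escort(1)=1$. \qed
\end{enumerate}
\end{proof}

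\begin{remark}
When $g=\log_Aq-\log_Ap$ is integrable, \cite{MP} singles out the representatives $u_q=g-\int g\widetilde p\ d\mu$ and $v_q=g-\int g\widetilde q\ d\mu$, and writes $H_p=-K_p$. Both are maximizers in Item~\ref{item:conj}, which gives the two other expressions of the conjugate stated there:
\begin{equation*}
K_p^*(\widetilde q)=\int u_q\widetilde q\ d\mu-K_p(u_q)=H_p(v_q)\ .
\end{equation*}
\end{remark}

\begin{remark}\label{rem:domain}
On $]0,1[$ with the Lebesgue measure, consider the density $r(x)\propto\mathrm e^{-1/x}$. From $A(\xi)\le L\xi$ we get $\log_Ar\le L^{-1}\log r$ where $r\le1$, so that $\log_Ar\notin L^1(\mu)$, whatever $A$ is. With $p=r$, the escort density $1$ is not in $\dom K_p^*$. The inclusion in \cite[Prop.~7.1]{MP} therefore needs the condition of Item~\ref{item:dom}. That condition holds on the whole Hilbert manifold of \cite[\S5]{MP}, where $\log_Ap\in L^2(\mu)$. With $p=1$ and $q=r$, on the other hand, $K_p^*(\widetilde q)=D_A(q\Vert p)$ is finite and the supremum is not attained.
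\end{remark}

\section{Gradient of the normalization operator}\label{sec:gradient}

We now derive the regularity of $K_p$ from Eq.~\eqref{eq:max}. Write $\widetilde q(u)=\escort(q(u))$. Item~\ref{item:frechet} below is proved in \cite[Prop.~5]{MP} for $\alpha\ge2$.

\begin{proposition}\label{prop:gradient}
Let $A$ be as in Sec.~\ref{sec:deformed} and let $p\in\mathcal P$.
\begin{enumerate}
\item\label{item:lip} For all $u,v\in L^1(\mu)$, we have $\normat1{q(u)-q(v)}\le2a\normat1{u-v}$.
\item\label{item:gateaux} On $L^1(\mu)$, the functional $K_p$ is locally Lipschitz and Gateaux differentiable, with $dK_p(u)[h]=\int h\,\widetilde q(u)\ d\mu$. Its only subgradient at $u$ is $\widetilde q(u)$.
\item\label{item:frechet} Let $1<\alpha\le\infty$. Then $K_p$ is continuously Fr\'echet differentiable on $L^\alpha(\mu)$. So is the operator $S(u)=\exp_A(u+\log_Ap)$ from $L^\alpha(\mu)$ to $L^1(\mu)$, with $dS(u)[h]=A(S(u))h$.
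\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By symmetry, assume $K_p(u)\ge K_p(v)$. Then Eq.~\eqref{eq:lip} gives $(q(u)-q(v))^+\le a|u-v|$. The two densities have equal mass, so $\normat1{q(u)-q(v)}=2\int(q(u)-q(v))^+\ d\mu$.

\item Fix $u$ and put $\delta(h)=\widetilde q(u+h)-\widetilde q(u)$. As $A$ is Lipschitz, Item~\ref{item:lip} shows that $v\mapsto A(q(v))$ is continuous in $L^1(\mu)$. Its values are bounded by $a$ and have a positive integral. Hence,
\begin{equation}\label{eq:delta}
\normat1{\delta(h)}\to0\ \text{ and }\ \normat\infty{\delta(h)}\text{ stays bounded, as }\normat1h\to0\ .
\end{equation}
Inserting $q(u)$, the maximizer at $u$, in Eq.~\eqref{eq:max} at $u+h$, we get $K_p(u+h)\ge K_p(u)+\int h\,\widetilde q(u)\ d\mu$. So $\widetilde q(u)$ is a subgradient. These subgradients are locally bounded in $L^\infty(\mu)$ by Eq.~\eqref{eq:delta}, hence $K_p$ is locally Lipschitz. The same inequality with $u$ and $u+h$ exchanged gives
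\begin{equation}\label{eq:sandwich}
0\le K_p(u+h)-K_p(u)-\int h\,\widetilde q(u)\ d\mu\le\int h\,\delta(h)\ d\mu\ .
\end{equation}
Replace $h$ with $th$ and divide by $|t|$. The right-hand side is then at most $\int|h|\,|\delta(th)|\ d\mu$. This tends to $0$ with $t$ by dominated convergence, since $\delta(th)$ is bounded and tends to $0$ in measure. We have thus found the Gateaux derivative. Any subgradient $w$ satisfies $t\int hw\ d\mu\le K_p(u+th)-K_p(u)$ for both signs of $t$, so it equals the derivative.

\item The conjugate exponent $\sigma$ of $\alpha$ is finite. By Eq.~\eqref{eq:delta},
\begin{equation*}
\normat\sigma{\delta(h)}^\sigma\le\normat\infty{\delta(h)}^{\sigma-1}\normat1{\delta(h)}\to0\quad\text{as }\normat\alpha h\to0\ .
\end{equation*}
By H\"older's inequality, the derivative is therefore continuous in operator norm, and the remainder in Eq.~\eqref{eq:sandwich} is at most $\normat\alpha h\normat\sigma{\delta(h)}=o(\normat\alpha h)$.

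The same argument applies to $S$, with $\delta(h)=A(S(u+h))-A(S(u))$. Indeed, $|\delta(h)|\le\min(a,La|h|)$ gives Eq.~\eqref{eq:delta}, and the convexity of $\exp_A$ gives the point-wise bounds $0\le S(u+h)-S(u)-A(S(u))h\le h\,\delta(h)$. \qed
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:lipschitz}
Eq.~\eqref{eq:max} implies the global bound $|K_p(u)-K_p(v)|\le\normat\infty{u-v}$. For the norm of $L^1(\mu)$, the global Lipschitz property stated in \cite[Prop.~4.1]{MP} can fail. Take $p=1$ on the Lebesgue unit interval, a set $E$ with $\mu(E)>0$, and $q_\varepsilon=\varepsilon+(1-\varepsilon)\chi_E/\mu(E)$, $0<\varepsilon<1$. The gradient of $K_1$ at $\log_Aq_\varepsilon$ is $\escort(q_\varepsilon)$, which tends uniformly to $\chi_E/\mu(E)$ as $\varepsilon\to0$. Since $\mu(E)$ can be arbitrarily small, the gradients are unbounded in $L^\infty(\mu)$.
\end{remark}

\section{Final remarks}\label{sec:conclusions}

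We have obtained the duality between $K_p$ and $D_A$ from the existence of the normalizing constant, the tangent inequality~\eqref{eq:tangent}, and the convergence theorems of integration. The regularity of $K_p$, which is the starting point in \cite{MP}, comes here as a consequence. The same proofs determine $\dom K_p^*$ and extend continuous Fr\'echet differentiability from $\alpha\ge2$ to $\alpha>1$. The description of the range of the escort mapping and the construction of the Hilbert bundle play no role in the argument, and we refer to \cite{MP:2017,MP} for them.

\end{document}
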